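# Non-homogeneous quasi-convex gradient systems in Hilbert spaces: weak convergence under non-integrable forcing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the system
$$-x'(t)=\nabla\phi(x(t))+f(t),\qquad x(0)=x_0,$$
for a $C^1$ quasi-convex function $\phi$ on a real Hilbert space $H$. We introduce a space $\mathcal N$ of forcing terms, strictly larger than $L^1$, for which every global solution either tends to infinity in norm or converges weakly to a critical point. The second alternative holds whenever $\phi$ has a minimizer. The gradient need not be Lipschitz. The space $\mathcal N$ contains $Bg$ whenever $B$ is a Hilbert–Schmidt operator and the modulus of variation $\nu_N$ of the primitive of $g$ satisfies $\sum\nu_NN^{-3/2}<\infty$. In infinite dimension this condition is exact among bounds of the form $\nu_N\le\alpha_1+\dots+\alpha_N$ with $\{\alpha_n\}$ nonincreasing, even for convex $\phi$ and forcing along one line. The convergence theorem is also proved for the backward Euler scheme with non-summable step sizes.

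**Keywords:** Gradient system, quasi-convex function, non-integrable forcing, modulus of variation, weak convergence.

**MSC(2020):** 34G20, 34D05, 47J25.

## 1. Introduction

In what follows $H$ is a real Hilbert space, $\langle\cdot,\cdot\rangle$ and $|\cdot|$ are its inner product and norm, and $\rightharpoonup$ and $\to$ stand for weak and strong convergence. The function $\phi:H\to\mathbb R$ is always continuously differentiable and quasi-convex, that is, its sublevel sets are convex. Such a function is weakly lower semicontinuous and satisfies
$$\phi(y)\le\phi(x)\ \Longrightarrow\ \langle\nabla\phi(x),x-y\rangle\ge0.\tag{1.1}$$
For $f\in L^1_{\rm loc}([0,\infty);H)$ we study the system
$$\begin{cases}-x'(t)=\nabla\phi(x(t))+f(t)&\text{a.e. on }(0,\infty),\\ x(0)=x_0,\end{cases}\tag{1.2}$$
whose solutions are understood to be locally absolutely continuous on $[0,\infty)$. We also study its implicit discretization
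$$x_{n-1}-x_n=\lambda_n\nabla\phi(x_n)+f_n,\qquad\lambda_n>0.\tag{1.3}$$

For convex $\phi$ with a minimizer, weak convergence is classical; see Bruck [2], Moroşanu [12] and Rockafellar [14]. Goudou and Munier [7] treated quasi-convex $\phi$ with $f=0$. The closest earlier work is that of Khatibzadeh and Mohebbi [9, Theorems 2.3 and 3.5]. They proved weak convergence to a critical point when $\operatorname{Argmin}\phi\ne\varnothing$, $\nabla\phi$ is Lipschitz on bounded sets and $f\in L^1$, together with the discrete analogue. Djafari Rouhani and Rahimi Piranfar [5] later obtained an alternative between weak convergence and escape to infinity for the ascent system with a Lipschitz gradient. The quantitative theory of quasi-Fejér systems in [6] concerns strong convergence under compactness or regularity assumptions. Non-summable errors are allowed in [10, 16] for monotone or convex problems, but there the conclusion is that the iterates give approximate solutions. We know of no earlier weakening of the hypothesis $f\in L^1$ for general quasi-convex $\phi$ in infinite dimension.

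For a function $G$ on an interval, put
$$\nu_N(G)=\sup_{t_0\le\dots\le t_N}\ \sum_{k=1}^N|G(t_k)-G(t_{k-1})|.$$
Up to a factor $2$, this is the modulus of variation of Chanturiya [3]. It is nondecreasing and subadditive in $N$.

In Section 2 we extend the theorem of [9] to a space $\mathcal N$ of forcing terms. It contains every $f=f_1+Bg$, where $f_1\in L^1$, $B$ is a Hilbert–Schmidt operator, and $G(t)=\int_0^tg$ satisfies
$$\sum_{N\ge1}N^{-3/2}\nu_N(G)<\infty.\tag{1.4}$$
For $f\in\mathcal N$, each solution tends to infinity in norm or converges weakly to a critical point, and the latter holds if $\phi$ has a minimizer (Theorem 2.7). No Lipschitz condition is used.

We then determine exactly which bounds $\nu_N(G)\le\alpha_1+\dots+\alpha_N$, with $\{\alpha_n\}$ positive and nonincreasing, guarantee weak convergence for all $\phi$ having a minimizer when $\dim H=\infty$ (Theorem 2.11).

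- For $f=Bg$ with $B\neq0$ Hilbert–Schmidt, the condition is $\sum\alpha_n/\sqrt n<\infty$.
- For $f=g$, the condition is $\sum\alpha_n<\infty$.

Section 3 carries the convergence results over to (1.3).

The usual proof bounds $\langle f,x-y\rangle$ by $|f||x-y|$, which discards all cancellation. We show instead that $\nu_N(\langle x,v\rangle)=O(\sqrt N)$, uniformly over unit vectors $v$, and play this bound against the oscillation of $f$. The main difficulty is that $\phi(x(t))$ is not monotone. Lemma 2.5 overcomes it by induction on the position of the lowest value.

Several ingredients are borrowed. Testing (1.1) against other points of the trajectory underlies the theory of self-contracted curves [4, 11]. Lemma 2.3 is an inequality of Young type [15], proved by a stopping time splitting as in Pisier and Xu [13]. The ball argument in Theorem 2.7 comes from [7, 9], and the argument for even functions from [2, 9]. The counterexamples use the idea of Baillon [1] and Hundal [8] that an orbit can be turned into new directions with almost no loss of norm.

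As examples, fix $v\in H\setminus\{0\}$ and $\frac12<a\le1$. Our convergence theorems apply to
$$f(t)=\frac{\sin t}{(1+t)^a}\,v,\qquad f(t)=\sin(t^3)\,v,\qquad f_n=\frac{(-1)^n}{n^a}\,v.$$
None of these is absolutely integrable or summable, and the second does not tend to zero.

## 2. Continuous case

The results below hold for every solution of (1.2). A unique solution exists, for instance, when $\nabla\phi$ is Lipschitz. For a real function $g\in L^1(0,\infty)$, set
$$\omega(g)=\sup_{s<t}\Big|\int_s^tg\Big|,\qquad[g]=\sqrt{\omega(g)\|g\|_1},$$
so that $\omega(g)\le[g]\le\|g\|_1$.

**Definition 2.1.** A function $f\in L^1_{\rm loc}([0,\infty);H)$ belongs to $\mathcal N$ if there are countably many unit vectors $v_j$ and real functions $g_j\in L^1(0,\infty)$ such that $\sum_j[g_j]<\infty$ and
$$\int_s^tf=\sum_j\Big(\int_s^tg_j\Big)v_j\qquad(0\le s\le t).\tag{2.1}$$
The infimum of $\sum_j[g_j]$ over all such representations is denoted by $\|f\|_{\mathcal N}$.

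The series (2.1) converges absolutely and uniformly. Merging representations shows that $\mathcal N$ is a vector space and that $\|\cdot\|_{\mathcal N}$ is countably subadditive, where series are understood through their primitives. Restricting $f$ to an interval does not increase $\|f\|_{\mathcal N}$. By dominated convergence,
$$\rho_s:=\|f1_{[s,\infty)}\|_{\mathcal N}\to0\quad\text{as }s\to\infty.$$
Since $|\int_s^tf|\le\rho_s$, the integral $\int_0^tf$ converges strongly as $t\to\infty$.

For the examples of Section 1, cut the time axis at the points $2^j$. The second mean value theorem gives $[g_j]=O(2^{j(1/2-a)})$ in the first example and $[g_j]=O(2^{-j/2})$ in the second. Hence both belong to $\mathcal N$.

**Proposition 2.2.**

*(a) If $f\in L^1(0,\infty;H)$, then $f\in\mathcal N$ and $\|f\|_{\mathcal N}\le\|f\|_1$.*

*(b) If $B$ is a Hilbert–Schmidt operator on $H$ and the primitive $G$ of $g\in L^1_{\rm loc}([0,\infty);H)$ satisfies (1.4), then $Bg\in\mathcal N$.*

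*Proof.* (a) The assertion is clear for step functions. Any $f\in L^1$ is the sum of a series of step functions whose $L^1$ norms add up to at most $\|f\|_1+\varepsilon$.

(b) Consider first a continuous function $h$ with $h(0)=0$ that is affine between nodes $0=s_0<\dots<s_M$ and constant after $s_M$.

Suppose that $h$ is real valued, and put $c_k=h(s_k)$. For $r>0$, let $h_r$ be the function of the same kind with node values $\operatorname{sgn}(c_k)1_{\{|c_k|>r\}}$. Then $h=\int_0^\infty h_r\,dr$, and this integral is a finite linear combination. The number $m(r)$ of nonzero node values is at most $\min\{M,\|c\|_4^4r^{-4}\}$. Also $\omega(h_r')\le2$ and $\|h_r'\|_1\le2m(r)$. Thus, for $w\in H$,
$$\|h'w\|_{\mathcal N}\le2|w|\int_0^\infty\sqrt{m(r)}\,dr\le4M^{1/4}\|c\|_4|w|.$$

Suppose now that $h$ is $H$-valued and $|h|\le\varepsilon$. Let $\zeta=\sum_i\pm u_i$, where $\{u_i\}$ is an orthonormal basis of the span of the values of $h$ and the signs are independent and uniform. Then
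$$Bh=\mathbb E\,\langle h,\zeta\rangle B\zeta,\qquad\mathbb E|B\zeta|^2\le\|B\|_{\rm HS}^2,\qquad\mathbb E\langle h(s_k),\zeta\rangle^4\le3\varepsilon^4.$$
The scalar estimate and Hölder's inequality give
$$\|Bh'\|_{\mathcal N}\le4M^{1/4}(3M\varepsilon^4)^{1/4}\|B\|_{\rm HS}\le6\varepsilon\sqrt M\,\|B\|_{\rm HS}.$$

Finally, assume $G\ne0$ and put $\varepsilon_j=2^{-j}\nu_{2^j}(G)$. This sequence is nonincreasing, and (1.4) gives $\sum_j2^{j/2}\varepsilon_j<\infty$. Starting from $0$, mark the successive times at which $G$ first reaches distance $2\varepsilon_j$ from its value at the previous mark. By the definition of $\varepsilon_j$, there are fewer than $2^j$ positive marks. Let $G_j$ interpolate $G$ linearly between the marks and be constant after the last one. Then $G_0=0$ and $|G-G_j|\le4\varepsilon_j$. Hence $G=\sum_j(G_{j+1}-G_j)$. The preceding estimate applies to the $j$-th term with $M\le3\cdot2^j$ and $\varepsilon=8\varepsilon_j$, and the resulting bounds are summable. □

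For a path $x$ on an interval $J$, define
$$W(x;J)=\sup_{N\ge1,\ |v|\le1}N^{-1/2}\,\nu_N\big(\langle x,v\rangle|_J\big).$$
This quantity lies between the diameter and the length of the path. For a measure $\mu$, we write $\mu(s,t)$ for $\mu((s,t])$.

**Lemma 2.3.** *Let $f\in\mathcal N$ and $\rho>\|f\|_{\mathcal N}$. Let $x$ be absolutely continuous on a compact interval $J\subset[0,\infty)$, and put $W=W(x;J)$. There is a measure $\mu$ on $J$ with $\mu(J)\le3W\rho+\rho^2$ such that, for $s\le t$ in $J$,*
$$\Big|\int_s^tf\Big|^2\le\mu(s,t),\qquad\Big|\int_s^t\langle f(r),x(r)-x(s)\rangle\,dr\Big|\le\mu(s,t).\tag{2.2}$$

*Proof.* Choose (2.1) with $\sum[g_j]\le\rho$ and all $g_j\neq0$. By the Cauchy–Schwarz inequality,
$$\Big|\int_s^tf\Big|^2\le\rho\sum_j\frac1{[g_j]}\Big|\int_s^tg_j\Big|^2\le\rho\sum_j\frac{\omega(g_j)}{[g_j]}\int_s^t|g_j|.$$
The right side defines a measure of mass at most $\rho^2$. This finishes the proof if $W=0$.

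Let $W>0$. Fix $j$, and put $u=\langle x,v_j\rangle$ and $\eta=W\sqrt{\omega(g_j)/\|g_j\|_1}$. Let $\tau_0=\min J$, and let $\tau_i$ be the first time after $\tau_{i-1}$ at which $|u-u(\tau_{i-1})|=\eta$. If $\tau_n$ exists, then $n\eta\le W\sqrt n$, so $n\le W^2/\eta^2$.

Let $\bar u(r)=u(\tau_i)$, where $\tau_i$ is the last of these times not exceeding $r$. Then $|u-\bar u|\le\eta$, and the jumps of $\bar u$ have size $\eta$. Therefore
$$\Big|\int_s^tg_j\,(u-u(s))\Big|\le2\eta\int_s^t|g_j|+\eta\,\omega(g_j)\,\#\{i\ge1:s<\tau_i\le t\}.$$
The right side defines a measure of mass at most $2\eta\|g_j\|_1+\omega(g_j)W^2/\eta=3W[g_j]$.

We have $\int_s^t\langle f,x-x(s)\rangle=\int_s^t\langle\int_r^tf,x'(r)\rangle\,dr$, and (2.1) converges uniformly. So this integral is the sum over $j$ of the integrals just estimated. Adding all the measures proves the lemma. □

The next notion lets us treat (1.2) and (1.3) together.

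**Definition 2.4.** Let $J$ be a compact interval and $\mathbb T\subset J$ a closed set containing its endpoints. An absolutely continuous $x:J\to H$ is a *descent path* with forcing $f$ and marked set $\mathbb T$ if $-x'=\xi+f$ a.e., where $\xi:J\to H$ is integrable and has the following properties.

(D1) If $s<t$ belong to $\mathbb T$ and $\phi(y)\le\min_{\mathbb T\cap[s,t]}\phi\circ x$, then $\langle\xi(r),x(r)-y\rangle\ge0$ for all $r\in(s,t)$.

(D2) On each component of $J\setminus\mathbb T$, the values of $\xi$ are nonnegative multiples of one vector.

By (1.1), a solution of (1.2) is a descent path on every compact interval $J$, with $\mathbb T=J$ and $\xi=\nabla\phi(x)$. Every descent path satisfies
$$\tfrac12|x(t)-y|^2+\int_s^t\langle\xi,x-y\rangle=\tfrac12|x(s)-y|^2-\int_s^t\langle f,x-y\rangle.\tag{2.3}$$

**Lemma 2.5.** *Let $x$ be a descent path on $J$ such that $\min_{\mathbb T}\phi\circ x$ is attained at $\min J$. If a finite measure $\mu$ satisfies (2.2), then $W(x;J)\le30\sqrt{\mu(J)}$.*

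*Proof.* **Step 1: choice of a partition.** Fix $|v|\le1$ and $s_0\le\dots\le s_N$ in $J$. By (2.2), the forcing contributes at most $\sqrt{N\mu(J)}$ to $\sum_k|\langle x(s_k)-x(s_{k-1}),v\rangle|$. It remains to estimate $\sum_k|\int_{s_{k-1}}^{s_k}\langle\xi,v\rangle|$, which does not decrease when points are added.

Add $\min J$, and add the nearest points of $\mathbb T$ on both sides of each $s_k\notin\mathbb T$. By (D2), the points outside $\mathbb T$ can now be deleted without changing the sum. At most $2N+2\le4N$ intervals remain. In each of them, insert a point that minimizes $\phi\circ x$ over its intersection with $\mathbb T$.

We obtain points $\min J=t_0\le\dots\le t_n$ of $\mathbb T$, with $n\le8N$, such that the minimum of $\phi\circ x$ on each $\mathbb T\cap[t_{k-1},t_k]$ is attained at an endpoint. Put
$$y_k=x(t_k),\qquad\ell_k=\phi(y_k),\qquad\mu_{ab}=\mu(t_a,t_b),$$
$$\kappa_k=\int_{t_{k-1}}^{t_k}\xi,\qquad e_k=\int_{t_{k-1}}^{t_k}f,\qquad Q_k(y)=\int_{t_{k-1}}^{t_k}\langle\xi,x-y\rangle.$$
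Then $y_{k-1}-y_k=\kappa_k+e_k$. By (D1), $Q_k(y)\ge0$ whenever $\phi(y)\le\min\{\ell_{k-1},\ell_k\}$.

Call a pair $(a,b)$ with $a\le b$ *good* if $\ell_a\le\ell_k$ for $a\le k\le b$. For a good pair, (2.2) and (2.3) with $y=y_a$ give
$$|y_b-y_a|^2\le2\mu_{ab},\qquad\sum_{a<k\le b}Q_k(y_a)\le\mu_{ab},\qquad\Big|\sum_{a<k\le b}\kappa_k\Big|\le(1+\sqrt2)\sqrt{\mu_{ab}},\tag{2.4}$$
and the terms $Q_k(y_a)$ are nonnegative.

**Step 2: the induction.** We claim that for every good pair and all $\theta,\theta_k\in[-1,1]$,
$$\Big|\sum_{a<k\le b}\theta_k\kappa_k+\theta(y_b-y_a)\Big|\le9\sqrt{(b-a)\mu_{ab}}+\sum_{a<k\le b}|e_k|.\tag{2.5}$$
We use induction on $b-a$; the case $a=b$ is trivial. Let $m$ minimize $\ell_k$ over $a<k\le b$. The pairs $(a,m-1)$, $(a,m)$ and $(m,b)$ are good. Put $d=y_m-y_a$ and $M=\mu_{am}$. Since $\kappa_m=(y_{m-1}-y_a)-d-e_m$, the vector in (2.5) equals
$$U+(\theta-\theta_m)d-\theta_me_m+V,$$
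where
$$U=\sum_{a<k<m}\theta_k\kappa_k+\theta_m(y_{m-1}-y_a),\qquad V=\sum_{m<k\le b}\theta_k\kappa_k+\theta(y_b-y_m).$$
The induction hypothesis applies to both $U$ and $V$.

We show that $|\langle U,d\rangle|\le16M$. If $m=a+1$, then $U=0$. Otherwise, for $a<k<m$ put
$$c_k=\langle\kappa_k,d\rangle=Q_k(y_a)-Q_k(y_m).$$
If $a+1<k<m$, then $\ell_m\le\min\{\ell_{k-1},\ell_k\}$, and so $c_k\le Q_k(y_a)$. By (2.4), both $|c_{a+1}|$ and $|\sum c_k|$ are at most $(2+\sqrt2)M\le4M$. Hence $\sum c_k^+\le5M$ and
$$\sum|c_k|=2\sum c_k^+-\sum c_k\le14M.$$
Also $|\langle y_{m-1}-y_a,d\rangle|\le2M$ by (2.4). This gives $|\langle U,d\rangle|\le16M$.

Since $|\theta-\theta_m|\le2$ and $|d|^2\le2M$, it follows that
$$|U+(\theta-\theta_m)d|^2\le|U|^2+64M+8M\le|U|^2+81M.$$
Insert the induction hypothesis for $U$, and use $\sqrt{(A+E)^2+D^2}\le\sqrt{A^2+D^2}+E$ for $E\ge0$. We get
$$|U+(\theta-\theta_m)d|\le9\sqrt{(m-a)\mu_{am}}+\sum_{a<k<m}|e_k|.$$
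Now add $|e_m|$ and the bound for $V$. Since
$$\sqrt{(m-a)\mu_{am}}+\sqrt{(b-m)\mu_{mb}}\le\sqrt{(b-a)\mu_{ab}},$$
we obtain (2.5).

**Step 3: conclusion.** The pair $(0,n)$ is good by hypothesis, and $\sum|e_k|\le\sqrt{n\mu(J)}$. Take $\theta=0$ and $\theta_k=\operatorname{sgn}\langle\kappa_k,v\rangle$ in (2.5). This gives $\sum|\langle\kappa_k,v\rangle|\le10\sqrt{8N\mu(J)}$. The lemma follows because $1+10\sqrt8<30$. □

From now on $C=3000$. We have not tried to optimize this constant.

**Lemma 2.6.** *Let $x$ be a descent path on $J=[s,T]$ with forcing $f\in\mathcal N$, and let $\phi(z)\le\min_{\mathbb T}\phi\circ x$. Then*
$$W(x;J)\le C\big(|x(s)-z|+\|f\|_{\mathcal N}\big).$$

*Proof.* Delay the path by one unit of time. On $[s,s+1]$, precede it by the segment from $z$ to $x(s)$, with $\xi=0$ and constant forcing $z-x(s)$. This produces a descent path with marked set $\{s\}\cup(\mathbb T+1)$, and Lemma 2.5 applies to it. Its forcing, extended by zero, has norm at most $\bar\rho=|x(s)-z|+\|f\|_{\mathcal N}$.

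The quantity $W$ of the new path is finite, because the path is absolutely continuous. For $\rho>\bar\rho$, Lemmas 2.3 and 2.5 give
$$W^2\le900(3W\rho+\rho^2),$$
and hence $W\le C\rho$. Let $\rho\downarrow\bar\rho$. □

**Theorem 2.7.** *Let $\phi$ be $C^1$ and quasi-convex, let $f\in\mathcal N$, and let $x$ solve (1.2). Then either $|x(t)|\to\infty$, or $x(t)\rightharpoonup x^*$ for some $x^*$ with $\nabla\phi(x^*)=0$.*

*If $\operatorname{Argmin}\phi\ne\varnothing$, the second alternative holds, and for all $v\in H$ and $0\le t_0\le\dots\le t_N$,*
$$\sum_{k=1}^N|\langle x(t_k)-x(t_{k-1}),v\rangle|\le C\sqrt N\,|v|\,\big(\operatorname{dist}(x_0,\operatorname{Argmin}\phi)+\|f\|_{\mathcal N}\big).\tag{2.6}$$

*Proof.* Lemma 2.6 with $z\in\operatorname{Argmin}\phi$ gives (2.6). In particular, $x$ is bounded when a minimizer exists. It remains to prove the alternative.

Suppose that $|x(T_n)|\le R$ for some sequence $T_n\to\infty$. Let $m_n$ minimize $\phi\circ x$ on $[0,T_n]$, and apply Lemma 2.6 twice with $z=x(m_n)$. On $[m_n,T_n]$ it gives $|x(T_n)-x(m_n)|\le C\|f\|_{\mathcal N}$. On $[0,T_n]$ it then gives
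$$W(x;[0,T_n])\le C\big(|x_0|+R+(C+1)\|f\|_{\mathcal N}\big).$$
Thus $W:=W(x;[0,\infty))<\infty$, and $x$ is bounded. Each function $\langle x(t),v\rangle$ has a limit, since otherwise its modulus of variation would grow linearly in $N$. Hence $x(t)\rightharpoonup x^*$ for some $x^*$.

Lemma 2.3, applied to $f1_{[s,\infty)}$, also yields
$$\Big|\int_a^b\langle f,x-y\rangle\Big|\le\rho_s\big(3W+\rho_s+|x(a)-y|\big)\qquad(s\le a\le b,\ y\in H).\tag{2.7}$$

If $x^*$ is a minimizer, it is a critical point. Otherwise choose $y$ with $\phi(y)<\phi(x^*)$. By continuity at $y$ and weak lower semicontinuity at $x^*$, there are $r>0$ and $s\ge0$ such that
$$\phi(w)\le\phi(x(t))\qquad\text{for }|w-y|\le r,\ t\ge s.\tag{2.8}$$
Apply (D1) to all these points $w$. This gives $r|\xi(t)|\le\langle\xi(t),x(t)-y\rangle$ for $t>s$. By (2.3) and (2.7), $\xi\in L^1(0,\infty;H)$. Since $\int_0^tf$ converges strongly, so does $x(t)=x_0-\int_0^t\xi-\int_0^tf$. Consequently the integrable function $\xi(t)=\nabla\phi(x(t))$ tends to $\nabla\phi(x^*)$, and this limit must be zero. □

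**Remark 2.8.** By Proposition 2.2(a), Theorem 2.7 contains [9, Theorem 2.3]. If $\phi$ is pseudo-convex, its critical points are minimizers, so the weak limit belongs to $\operatorname{Argmin}\phi$.

The next theorem extends [9, Theorems 2.5 and 2.6]. The second of those results assumes $f=0$.

**Theorem 2.9.** *Under the assumptions of Theorem 2.7, $x(t)$ converges strongly to a critical point in each of the following cases:*

*(a) $x(t)$ has a weak sequential cluster point outside $\operatorname{Argmin}\phi$ as $t\to\infty$;*

*(b) $\operatorname{Argmin}\phi$ has nonempty interior;*

*(c) $\phi$ is even.*

*Proof.* An even quasi-convex function is minimized at $0$. So in all three cases the second alternative of Theorem 2.7 holds. In cases (a) and (b), condition (2.8) is satisfied, and we have seen that it implies strong convergence.

In case (c), put $R=\sup_t|x(t)|$ and $\varepsilon(s)=2\rho_s(3W+\rho_s+2R)$, so that $\varepsilon(s)\to0$. Let $s\le a\le b$, $|y|\le R$ and $\phi(y)\le\min_{[a,b]}\phi\circ x$. By (2.3) and (2.7),
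$$|x(b)-y|^2\le|x(a)-y|^2+\varepsilon(s).$$
The choice $y=0$ shows that $\lim|x(t)|$ exists.

For $T>s$, let $m$ minimize $\phi\circ x$ on $[s,T]$. Taking $y=x(m)$ on $[m,T]$ and $y=-x(m)$ on $[s,m]$, we obtain
$$|x(T)-x(m)|^2\le\varepsilon(s),\qquad4|x(m)|^2\le|x(s)+x(m)|^2+\varepsilon(s).$$
By the parallelogram law, $|x(s)-x(m)|^2\le2|x(s)|^2-2|x(m)|^2+\varepsilon(s)$. Hence $\sup_{T>s}|x(T)-x(s)|\to0$. □

We turn to the necessity of the conditions on the forcing. The following lemma produces solutions that alternate between prescribed pulses and rotations.

**Lemma 2.10.** *Let $p_0,p_1,\dots$ and $q_1,q_2,\dots$ be nonzero vectors, any two of which have a nonnegative inner product. Assume that $|q_n|=|p_n|$ and $q_n\ne p_n$, and that the component $d_n$ of $q_n$ orthogonal to $p_n$ satisfies*
$$\langle d_n,p_k\rangle\le0,\qquad\langle d_n,q_k\rangle\le0\qquad(k>n).\tag{2.9}$$
*Let $\delta>0$. Then there are a convex $\phi$ with $1$-Lipschitz gradient and $0\in\operatorname{Argmin}\phi$, and times $t_0=0$, $t_n>t_{n-1}+1$, such that the solution of (1.2) with*
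$$x_0=p_0,\qquad f=\sum_{n\ge1}(p_{n-1}-q_n)1_{[t_{n-1},t_{n-1}+1]}$$
*satisfies $|x(t_n)-p_n|\le\delta$ for all $n$.*

*Proof.* **Step 1: a polygon.** The circular arc from $q_n$ to $p_n$ is
$$\Gamma(s)=\cos s\;p_n+\sin s\;\frac{|p_n|}{|d_n|}d_n,$$
where $s$ decreases from some $\vartheta\in(0,\pi/2]$ to $0$. For an integer $M\ge2$, put $s_i=\vartheta(1-i/M)$ and form the pairs
$$z=\frac{\Gamma(s_{i-1})}{\cos(\vartheta/M)},\qquad y=\Gamma(s_i)\qquad(1\le i\le M).$$
Then $z-y=\tan(\vartheta/M)\Gamma'(s_i)$, which is orthogonal to $y$. The half-space $\{w:\langle\Gamma'(s_i),w\rangle\le0\}$ contains $\Gamma(s)$ for $0\le s\le s_i$. By (2.9) and the nonnegativity of the inner products, it also contains $p_k$ and $q_k$ for $k>n$. It therefore contains all later arcs.

List the pairs of all the arcs in order as $(z_j,y_j)$, $j\geq1$. Put $y_0=p_0$ and $a_j=(z_j-y_j)/|z_j-y_j|$. We have shown that
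$$\langle a_j,y_j\rangle=0,\qquad\langle a_j,y_k\rangle\le0,\quad\langle a_j,z_k\rangle\le0\quad(k>j).\tag{2.10}$$
Up to an error of norm $|p_n|(\sec(\vartheta/M)-1)$, the vector $z_j-y_{j-1}$ equals $q_n-p_{n-1}$ for the first pair of the $n$-th arc, and equals $0$ for its other pairs. Since $M(\sec(\vartheta/M)-1)\to0$, we can choose $M=M_n$ so that the norms of all these errors add up to at most $\delta/3$.

**Step 2: the function and the times.** With $0<\beta_j\le2^{-j}$, let
$$\phi(x)=\frac12\sum_j\beta_j\big(\langle a_j,x\rangle^+\big)^2,\qquad\nabla\phi(x)=\sum_j\beta_j\langle a_j,x\rangle^+a_j.$$
This function is convex, is minimized at $0$, and has a $1$-Lipschitz gradient.

Put $\tau_0=0$ and $\tau_j=\tau_{j-1}+1+L_j$, where $L_j>0$. Let $\bar x$ move affinely from $y_{j-1}$ to $z_j$ on $[\tau_{j-1},\tau_{j-1}+1]$. Let it then move along the segment from $z_j$ to $y_j$ according to
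$$\bar x(\tau_{j-1}+1+r)=y_j+\Big(e^{-\beta_jr}-\frac r{L_j}e^{-\beta_jL_j}\Big)(z_j-y_j),\qquad0\le r\le L_j.$$
By (2.10), the $j$-th term of $\nabla\phi(\bar x(t))$ vanishes for $t\ge\tau_j$.

We choose the parameters recursively. The path up to time $\tau_{j-1}+1$ does not depend on $\beta_j$ or $L_j$. So we may take $\beta_j$ with $\beta_j\int_0^{\tau_{j-1}+1}|\bar x|\le2^{-j}\delta/3$. Next,
$$\int_{\tau_{j-1}+1}^{\tau_j}\big|\bar x'+\beta_j\langle a_j,\bar x\rangle^+a_j\big|=|z_j-y_j|\,e^{-\beta_jL_j}\Big(1+\frac{\beta_jL_j}2\Big),$$
and we take $L_j$ so large that this is at most $2^{-j}\delta/3$.

Let $t_n$ be the time $\tau_j$ at which the $n$-th arc ends, so that $\bar x(t_n)=p_n$. Adding the three kinds of error gives $\|\bar x'+\nabla\phi(\bar x)+f\|_1\le\delta$. Since $\nabla\phi$ is monotone and $x(0)=\bar x(0)$, we conclude that $|x(t)-\bar x(t)|\le\delta$ for all $t$. □

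For a positive nonincreasing sequence $\alpha=\{\alpha_n\}$, let $\mathcal V(\alpha)$ be the set of all $g\in L^1_{\rm loc}([0,\infty);H)$ whose primitive satisfies $\nu_N(G)\le\alpha_1+\dots+\alpha_N$ for every $N$. Call a set of forcing terms *admissible* if, for each of its members and each $C^1$ quasi-convex $\phi$ having a minimizer, all solutions of (1.2) converge weakly to critical points.

**Theorem 2.11.** *Let $\dim H=\infty$, and let $\alpha$ be positive and nonincreasing.*

*(a) For a Hilbert–Schmidt operator $B\ne0$, the set $\{Bg:g\in\mathcal V(\alpha)\}$ is admissible if and only if $\sum\alpha_n/\sqrt n<\infty$.*

*(b) The set $\mathcal V(\alpha)$ is admissible if and only if $\sum\alpha_n<\infty$.*

*If the relevant series diverges, some member of the set produces an unbounded solution for a convex $\phi$ that has a minimizer and a $1$-Lipschitz gradient. In (a), this member can be chosen with values in one line.*

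*Proof.* Sufficiency follows from Proposition 2.2 and Theorem 2.7, because every $g\in\mathcal V(\alpha)$ satisfies
$$\sum_NN^{-3/2}\nu_N(G)\le3\sum_n\frac{\alpha_n}{\sqrt n},\qquad\|g\|_1=\sup_N\nu_N(G)\le\sum_n\alpha_n.$$
For necessity we use a consequence of Cauchy condensation: if $\{\sigma_n\}$ is positive and nonincreasing and $\sum\sigma_n=\infty$, then $\sum\min\{\sigma_n,1/n\}=\infty$.

(a) Suppose that $\sum\alpha_n/\sqrt n=\infty$. Choose a unit vector $e$ with $Be\ne0$, and put
$$v=\frac{Be}{|Be|},\qquad b_n=\frac{|Be|}2\min\{\alpha_n,n^{-1/2}\}.$$
Then $\{\sqrt n\,b_n\}$ is bounded and $\sum b_n/\sqrt n=\infty$. Let $v,u_0,u_1,\dots$ be orthonormal, let $c=1/10$, and set
$$w_n=u_0+\dots+u_n+\tfrac12u_{n+1},\qquad P_n=w_n+(-1)^ncv.$$
Thus $|w_n|^2=n+\frac54$, and $\langle w_n,w_k\rangle=n+\frac32$ for $k>n$. Starting from $p_0=r_0P_0$ with $r_0>0$, define
$$q_n=p_{n-1}-(-1)^nb_nv,\qquad p_n=r_nP_n,$$
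where $r_n>0$ is determined by $|p_n|=|q_n|$. Then
$$q_n=r_{n-1}\big(w_{n-1}-(-1)^nc_nv\big),\qquad c_n=c+b_n/r_{n-1},$$
$$|p_n|^2=|p_{n-1}|^2+2c\,r_{n-1}b_n+b_n^2.$$
Since $|P_{n-1}|^2\le2n$, we have $r_{n-1}\ge|p_0|/\sqrt{2n}$. Hence $|p_n|\to\infty$. Taking $r_0$ large, we also have $c\le c_n\le2c$ for all $n$.

Clearly $q_n\ne p_n$, and all the inner products between these vectors are positive. To check (2.9), write $d_n=r_{n-1}D_n$, where
$$D_n=w_{n-1}-(-1)^nc_nv-\gamma_nP_n,\qquad\gamma_n=\frac{n+\frac12-cc_n}{n+\frac54+c^2}\in[\tfrac12,1].$$
Let $k>n$ and $|t|\le2c$. Since $D_n\perp P_n$,
$$\begin{aligned}\langle D_n,w_k+tv\rangle&=\langle D_n,w_k+tv-P_n\rangle\\&=-\frac{\gamma_n}4-(-1)^n(c_n+\gamma_nc)\big(t-(-1)^nc\big)\le-\frac18+9c^2<0.\end{aligned}$$
This covers $p_k$ for $k>n$ and $q_k$ for $k>n+1$. For the remaining vector $q_{n+1}=p_n+(-1)^nb_{n+1}v$, we have
$$\langle D_n,q_{n+1}\rangle=-b_{n+1}(c_n+\gamma_nc)\le0.$$

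Lemma 2.10 now gives an unbounded solution with forcing $f=hv$, where
$$h=\sum_n(-1)^nb_n1_{[t_{n-1},t_{n-1}+1]}.$$
The primitive of $h$ is monotone on $[t_{n-1},t_n]$, and its oscillation on $[t_{n-1},\infty)$ is $b_n$. So, in any partition, the steps that start in $[t_{n-1},t_n)$ contribute at most $2b_n$ in total. Its modulus of variation is therefore at most $2(b_1+\dots+b_N)$. Hence $g=he/|Be|$ belongs to $\mathcal V(\alpha)$, and $f=Bg$.

(b) Suppose that $\sum\alpha_n=\infty$. Put
$$b_n=\frac{\alpha_1}{1+\alpha_1}\min\{\alpha_n,1/n\},\qquad R_n=1+b_1+\dots+b_n,$$
so that $R_n\to\infty$. For orthonormal $u_0,u_1,\dots$, the vectors $p_n=R_nu_n$ and $q_n=R_nu_{n-1}$ satisfy the hypotheses of Lemma 2.10. We obtain an unbounded solution with forcing
$$g=-\sum_nb_nu_{n-1}1_{[t_{n-1},t_{n-1}+1]}.$$
Estimate the first $N$ pulses by their total variation, and the others by orthogonality and the Cauchy–Schwarz inequality. This gives
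$$\nu_N(G)\le\sum_{n\le N}b_n+\Big(N\sum_{n>N}b_n^2\Big)^{1/2}\le\frac{\alpha_1}{1+\alpha_1}\Big(\sum_{n\le N}\alpha_n+1\Big)\le\sum_{n\le N}\alpha_n.$$
Thus $g\in\mathcal V(\alpha)$. □

**Remark 2.12.** (i) If $G$ has finite $p$-variation, then $\nu_N(G)=O(N^{1-1/p})$, so (1.4) holds when $1\le p<2$. In the other direction, the $k$-th largest increment of $G$ along any partition is at most $2\nu_k(G)/k$. Taking $\alpha_n=1/(\sqrt n\log(n+1))$ in Theorem 2.11(a), we see that finite $2$-variation does not suffice in infinite dimension, even for forcing along one line. Taking $\alpha_n=1/n$ in (b), we see that without the operator $B$, finite $p$-variation for every $p>1$ does not suffice.

(ii) In infinite dimension, the order $\sqrt N$ in (2.6) cannot be lowered. In the construction for (a), take $b_n=0$ and $|p_0|=1$. Then $f=0$ and $|\langle p_n-p_{n-1},v\rangle|\ge c/\sqrt{2n}$. For given $N$ and small $\delta$, the left side of (2.6) is at least $\sqrt N/20$.

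(iii) The necessity in Theorem 2.11 concerns classes of forcing terms. We do not claim that every individual $f\notin\mathcal N$ produces a divergent solution.

## 3. Discrete case

Let $\{x_n\}$ satisfy (1.3). Such a sequence exists from any starting point if, for example, $\nabla\phi$ is $L$-Lipschitz and $\lambda_nL<1$, by the contraction principle (compare [9, Corollary 3.2]). Neither assumption is needed below. We write $\{f_n\}\in\mathcal N$ if the step function $\bar f=\sum_nf_n1_{[n-1,n)}$ belongs to $\mathcal N$, and we set $\|\{f_n\}\|_{\mathcal N}=\|\bar f\|_{\mathcal N}$.

**Lemma 3.1.** *Let $\{f_n\}\in\mathcal N$. There are $f\in\mathcal N$ with $\|f\|_{\mathcal N}\le\|\{f_n\}\|_{\mathcal N}$ and a path $x$ with $x(n)=x_n$ such that, on every compact interval with integer endpoints, $x$ is a descent path with forcing $f$ and the integers as marked set. Moreover, $\int_{n-1}^n|\xi|=\lambda_n|\nabla\phi(x_n)|$.*

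*Proof.* On $[n-1,n-\frac12]$, let $x$ move affinely from $x_{n-1}$ to $x_{n-1}-f_n$, with $f=2f_n$ and $\xi=0$. On $(n-\frac12,n)$, let it move affinely to $x_n$, with $f=0$ and $\xi=2\lambda_n\nabla\phi(x_n)$. Property (D2) and the last assertion are clear.

On the second interval, $x(r)=x_n+(n-r)\xi(r)$. If $\phi(y)\le\phi(x_n)$, then (1.1) gives
$$\langle\xi(r),x(r)-y\rangle\ge\langle\xi(r),x_n-y\rangle\ge0.$$
This proves (D1).

Finally, $f=\pi'\cdot(\bar f\circ\pi)$ a.e., where $\pi$ increases affinely from $n-1$ to $n$ on $[n-1,n-\frac12]$ and is constant on $[n-\frac12,n]$. This change of time preserves $\omega(g_j)$ and $\|g_j\|_1$ in (2.1), so $\|f\|_{\mathcal N}\le\|\bar f\|_{\mathcal N}$. □

**Theorem 3.2.** *Let $\phi$ be $C^1$ and quasi-convex, and let $\{x_n\}$ satisfy (1.3) with $\{f_n\}\in\mathcal N$ and $\sum\lambda_n=\infty$. Then either $|x_n|\to\infty$, or $x_n\rightharpoonup x^*$ for some $x^*$ with $\nabla\phi(x^*)=0$.*

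*If $\operatorname{Argmin}\phi\ne\varnothing$, the second alternative holds, and for all $v\in H$ and $n_0\le\dots\le n_N$,*
$$\sum_{k=1}^N|\langle x_{n_k}-x_{n_{k-1}},v\rangle|\le C\sqrt N\,|v|\,\big(\operatorname{dist}(x_0,\operatorname{Argmin}\phi)+\|\{f_n\}\|_{\mathcal N}\big).$$
*In the second alternative, the convergence is strong if $x^*\notin\operatorname{Argmin}\phi$, if $\operatorname{Argmin}\phi$ has nonempty interior, or if $\phi$ is even.*

*Proof.* Let $x$ be the path of Lemma 3.1. The estimate follows from Lemma 2.6 with $z\in\operatorname{Argmin}\phi$, and it shows that $\{x_n\}$ is bounded when a minimizer exists.

Suppose that $|x_{T_n}|\le R$ along integers $T_n\to\infty$. Let $m_n$ minimize $\phi(x_k)$ over $0\le k\le T_n$. As in Theorem 2.7, two applications of Lemma 2.6 with $z=x_{m_n}$ give $W(x;[0,\infty))<\infty$. Hence $x_n\rightharpoonup x^*$, and (2.7) holds.

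If $x^*$ is not a minimizer, or if $\operatorname{Argmin}\phi$ has nonempty interior, then (2.8) holds at all large integer times. By (D1), $r|\xi(t)|\le\langle\xi(t),x(t)-y\rangle$ for all large real $t$. So (2.3) and (2.7) yield
$$\sum_n\lambda_n|\nabla\phi(x_n)|=\int_0^\infty|\xi|<\infty.$$
Since $\sum f_n$ converges strongly, (1.3) shows that $x_n\to x^*$. Then $\nabla\phi(x_n)\to\nabla\phi(x^*)$, and $\sum\lambda_n=\infty$ forces $\nabla\phi(x^*)=0$. In the remaining case $x^*$ is a minimizer, and so it is again critical.

For even $\phi$, the proof of Theorem 2.9(c) uses only (D1), (2.3) and (2.7). It applies with $s,a,b,m,T$ restricted to integers and all minima taken over integer times. □

**Remark 3.3.** Theorem 3.2 covers errors $f_n=f_n'+Bg_n$, where $\sum|f_n'|<\infty$, $B$ is Hilbert–Schmidt, and the partial sums of $\{g_n\}$ satisfy (1.4) with $\nu_N$ computed over integer times. Indeed, adding the neighbouring integers to a partition shows that the linear interpolation of the partial sums has modulus of variation at most $\nu_{2N+1}\le3\nu_N$, so Proposition 2.2 applies. The choice $B=0$ recovers [9, Theorem 3.5]. For $f_n=(-1)^nn^{-a}v$, dyadic blocks give $[g_j]=O(2^{j(1/2-a)})$, so every $a>\frac12$ is allowed.
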